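# The Exact Convergence Rate of UCT on a Given MDP: Large Deviations at Every Iterated-Logarithmic Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast UCT, the standard Monte Carlo tree search algorithm, converges on a given finite-horizon Markov decision process. We allow any exploration constant $c>0$ and any instance without ties whose rewards can come arbitrarily close to zero. After $n$ simulations, UCT recommends a wrong action with probability
$$(\log^{(\kappa-1)}n)^{-c^2\Gamma+o(1)}.$$
Here $\log^{(j)}$ is the $j$-fold logarithm, and the integer $\kappa$ and the constant $\Gamma$ are given by an explicit recursion over the tree. We also determine the rate of the bias. In particular, the polynomial error rate stated by Kocsis and Szepesvári holds if and only if the worst continuation of the best root action beats the best continuation of every other action. The same integer $\kappa$ gives the stretched-exponential error rate of polynomial bonuses, and it is linear in the depth on random trees.

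## 1 Introduction

Many planning systems choose an action by simulating its consequences. UCT (Kocsis and Szepesvári, 2006) organizes the simulations by running the UCB bandit rule at every state of a search tree. Its original analysis states that, on a finite-horizon Markov decision process (MDP), the root estimate has bias $O(\log n/n)$ and the probability of a wrong choice decays polynomially.

However, the feedback at a state comes from subtrees that are still learning. A good action looks bad for as long as its subtree follows a bad continuation. Shah, Xie and Xu (2020) showed that the original proof does not handle this dependence, and they obtained guarantees by changing the algorithm to use a polynomial bonus. For UCT itself, this leaves a basic question: *on which instances is the stated guarantee true, and what is the rate on the others?*

**Our Model and Contributions.** We study UCT on finite trees with stochastic rewards and transitions, under the two assumptions of Section 2. Each simulation follows some deterministic policy. Let $M_\pi(n)$ count how many of the first $n$ simulations follow $\pi$.

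Our main result is that for every policy $\pi$, every $k\ge1$ and every $\eta\in(0,1)$,
$$\lim_{n\to\infty}\frac{-\log\mathbb P(M_\pi(n)\ge\eta n)}{\log^{(k)}n}=c^2I_k(\pi)\in[0,\infty],$$
where $I_k$ is an explicit function of the instance (Theorems 1 and 2). This gives the error probability and the bias with their exact exponents (Theorem 3).

We draw three consequences. First, we characterize the instances on which either quantity decays polynomially. Second, the bonuses $t^{1/4}/s^{1/2}$ and $\sqrt t/s$ have error probability $\exp(-\Theta(n^{2^{-\kappa}}))$, with the same instance parameter $\kappa$. Third, a random $K$-ary tree of depth $D$ has $\kappa\ge(1-1/K-o(1))D$ with high probability, so slow convergence is typical.

**Comparisons with Related Works.** For a single bandit, Audibert, Munos and Szepesvári (2009) and Salomon and Audibert (2011) showed that the regret of UCB has polynomial tails. Fan and Glynn (2021) found the exact tail exponents. The depth-one case of our formula, including the ratio of a relative entropy to a squared gap, is due to them.

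The closest result for nested learners is by Arora, Marinov and Mohri (2021). They give a two-level instance on which a UCB master over UCB learners has regret $\tilde\Omega(n)$. Their mechanism, a child that fails throughout the few visits its parent grants it, is our second scale. We identify the governing scale and its constant for each instance at any depth, with matching upper bounds.

Coquelin and Munos (2007) and Orseau and Munos (2024) show that UCT can need a tower of exponentials to find the best leaf of a deterministic chain. Those bounds concern an initial phase, whereas ours concern the limit $n\to\infty$ on a fixed instance. Shah, Xie and Xu (2020) prove polynomial concentration for a polynomial bonus, and later analyses follow this route (e.g., Dam, Maillard and Kaufmann, 2024; Tran et al., 2026). Proposition 2 gives two-sided stretched-exponential error bounds for such bonuses with average backups.

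## 2 The Problem of Instance-Wise Convergence in Tree Search

**Notation.** Let $\log^{(0)}n=n$ and $\log^{(k)}n=\log(\log^{(k-1)}n)$. An empty sum is $0$ and an empty minimum is $\infty$. The positive constants $C,\lambda$ may change between lines and never depend on the variable tending to infinity.

**Basics of Tree-Structured MDPs.** An instance is a finite tree whose nodes alternate between states and actions. Each non-terminal state $u$ has a set $\mathcal A(u)$ of actions, and the root state $o$ has at least two. Playing an action $e$ draws an independent pair $(R,W)\sim P_e$, where $R\in[0,1]$ is a reward and the next state $W$ is a child of $e$. A path contains at most $D$ actions. The *return* from a node is the total reward from that node onward. Every finite MDP with horizon $D$ unrolls into such a tree.

A *policy from a node $x$* selects one action at each non-terminal state that it reaches from $x$ with positive probability. If $x$ is an action, the policy begins by playing $x$. Let $\Pi(x)$ be the set of these policies. For $\pi\in\Pi(x)$, let $S(\pi)$ be the set of states where it makes a selection. Write $V^\pi$ for its mean return, $V^\pi(u)$ for its mean return from a state $u$, and $V^*(x)=\max_{\pi\in\Pi(x)}V^\pi$.

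The actions that $\pi$ passes over are
$$\mathrm{Off}(\pi)=\{b\in\mathcal A(u):u\in S(\pi),\ b\ne\pi(u)\}.$$
For such an action $b\in\mathcal A(u)$, put $y_b^\pi=V^\pi(u)$. Distinct actions in $\mathrm{Off}(\pi)$ have disjoint subtrees. We assume the following.

1. **Low rewards are possible.** We have $P_e(R\le\xi)>0$ for every action $e$ and every $\xi>0$. Every policy from a non-terminal node has positive value.
2. **No ties.** At each state, policies that begin with different actions have different values.

Bernoulli rewards with means in $(0,1)$, paid at every step or only at the last step, satisfy the first assumption. They satisfy the second for almost every choice of means. The second assumption makes the optimal policy $\pi^*\in\Pi(o)$ unique.

**The Algorithm.** Each simulation runs from the root to a terminal state. At a state visited $t$ times before, an action $e$ played $s$ times before has index
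$$\bar X_e(s)+B(t,s),\qquad B(t,s)=(g(t)/s)^\beta,\tag{1}$$
where $\bar X_e(s)$ is the average of its $s$ returns. Unplayed actions have index $\infty$. The largest index is played, with ties broken in a fixed order. We require that $\beta>0$, that $g\ge0$ is nondecreasing and unbounded, and that $g(t)=o(t)$. **UCT** is the case $g(t)=c^2\log t$, $\beta=1/2$.

Attach to each action an independent i.i.d. sequence of draws. The return $X_x(j)$ of the $j$-th visit to $x$ depends only on the sequences in the subtree of $x$. It is therefore defined for all $j$, whether or not the parent makes that many visits. Disjoint subtrees give independent processes.

The statistics after $j-1$ visits to $x$ determine a policy $\pi_x(j)\in\Pi(x)$. Conditionally on those visits, the $j$-th visit is a fresh run of this policy. For $\pi\in\Pi(x)$, let $M_\pi(s)=|\{j\le s:\pi_x(j)=\pi\}|$. Let $N_e^x(s)$ be the number of plays of $e$ during the first $s$ visits to $x$.

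**The Cost of Trapping the Search.** For a policy $\pi$ with return $X$, tilt the law of $X$ by $e^{-\theta X}$. The tilted mean and the relative entropy of the tilt are
$$z_\theta=\frac{\mathbb E[Xe^{-\theta X}]}{\mathbb E[e^{-\theta X}]},\qquad d_\theta=-\theta z_\theta-\log\mathbb E[e^{-\theta X}].$$
For $y>0$, define
$$h(\pi,y)=\inf\left\{\frac{d_\theta}{(y-z_\theta)^2}:\theta\ge0,\ z_\theta<y\right\}.$$
For a Bernoulli return of mean $\mu>y$, this is $h(\mu,y):=\inf_{0<z<y}\mathrm{kl}(z,\mu)/(y-z)^2$.

**Definition 1 (Trapping costs).** For an action $e$, let $J_0(e,y)=\min_{\pi\in\Pi(e)}h(\pi,y)$. For $k\ge1$, let
$$I_k(\pi)=\sum_{b\in\mathrm{Off}(\pi)}J_{k-1}(b,y_b^\pi),\qquad J_k(e,y)=\min\{I_k(\pi):\pi\in\Pi(e),\ V^\pi<y\}.$$

To keep the search on $\pi$, each competing action $b$ must look worse than $y_b^\pi$. This can happen through unlucky returns, at cost $J_0$. It can also happen because the subtree of $b$ is itself trapped on a poor policy. That subtree receives only logarithmically many visits, so the second route is paid for one logarithmic scale lower.

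Call $y>0$ *regular for $e$* if it is not the value of a policy in $\Pi(e)$. By our assumptions, $y_b^\pi$ is regular for $b$.

**Lemma 1 (Properties of the costs).**

1. If $y$ is regular for $e$, then $J_0(e,y)$ is finite. It is zero exactly when some policy from $e$ has value below $y$. Every $J_k(e,\cdot)$ is right-continuous at $y$.
2. For each suboptimal $\pi\in\Pi(o)$ there is $\kappa(\pi)\in\{1,\dots,D\}$ such that $I_k(\pi)$ is zero for $k<\kappa(\pi)$, positive and finite for $k=\kappa(\pi)$, and infinite for $k>\kappa(\pi)$.

The proof is in Appendix A.

**Goal: the Error Probability and the Bias.** Let $\mathrm{Err}_n$ be the probability that the most played root action after $n$ simulations is not $\pi^*(o)$. Let
$$\mathrm{Bias}_n=V^*(o)-\mathbb E\bar X_o(n)=\frac1n\sum_{\pi\in\Pi(o)}(V^*(o)-V^\pi)\,\mathbb EM_\pi(n).\tag{2}$$
The expected regret is $n\,\mathrm{Bias}_n$.

## 3 The Intrinsic Limit of UCT

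We first show that every trap described by Definition 1 occurs with at least the predicted probability.

**Theorem 1.** For UCT, every $\pi\in\Pi(o)$, $k\ge1$ and $\eta\in(0,1)$ satisfy
$$\liminf_{n\to\infty}\frac{\log\mathbb P(M_\pi(n)\ge\eta n)}{\log^{(k)}n}\ge-c^2I_k(\pi).$$

The proof uses the change of measure of Lai and Robbins (1985). We build an alternative instance on which $\pi$ is optimal, and we place all modifications where the search collects only $O(\log^{(k)}n)$ samples. The three lemmas below are proved in Appendix B. The first extends the familiar almost sure behavior of UCB to trees.

**Lemma 2 (Typical behavior).** On any instance, even without the two assumptions, and for any bonus (1), the following hold almost surely.

1. $\bar X_x(s)\to V^*(x)$ for every node $x$.
2. If $b\in\mathcal A(u)$ has gap $\Delta=V^*(u)-V^*(b)>0$, then $\limsup_tN_b^u(t)/g(t)\le\Delta^{-1/\beta}$.
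3. If $\pi$ is the unique optimal policy from $x$, then $M_\pi(s)/s\to1$, and $N_e^x(s)/s$ tends to the probability that $\pi$ plays $e$.

An *alternative* is a family $Q=(Q_e)$ on the same tree with every $\mathrm{KL}(Q_e\|P_e)$ finite. Write $\mathbb Q$ for the law of the search on it. The information collected in the subtree of $x$ is
$$L_x(s)=\sum_eN_e^x(s)\,\mathrm{KL}(Q_e\|P_e).$$

**Lemma 3 (Change of measure).** Suppose that $\varphi(n)\to\infty$ and that $\limsup_nL_o(n)/\varphi(n)\le\gamma$ holds $\mathbb Q$-almost surely for a constant $\gamma$. If $G_n$ is determined by the first $n$ simulations and $\mathbb Q(G_n)\to1$, then $\liminf_n\log\mathbb P(G_n)/\varphi(n)\ge-\gamma$.

**Lemma 4 (Nested alternatives).** Let $\pi\in\Pi(x)$, $I_k(\pi)<\infty$ and $\varepsilon>0$. There is an alternative $Q$, differing from $P$ only in the subtrees of $\mathrm{Off}(\pi)$, with the following properties.

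1. Under $Q$, the policy $\pi$ is the unique optimal policy from $x$, and its value is unchanged.
2. If $Q_e\ne P_e$, the path from $x$ to $e$, counting $e$ but not $x$, contains at least $k$ actions that are suboptimal under $Q$.
3. For UCT, $\limsup_sL_x(s)/\log^{(k)}s\le c^2I_k(\pi)+\varepsilon$ holds $\mathbb Q$-almost surely.

*Proof of Theorem 1.* We may assume $I_k(\pi)<\infty$. Take $Q$ from Lemma 4. Lemma 2 gives $\mathbb Q(M_\pi(n)\ge\eta n)\to1$. Apply Lemma 3 with $\varphi=\log^{(k)}$ and let $\varepsilon\to0$. ∎

## 4 A Tight Upper Bound and the Exact Rate

Theorem 1 uses only histories that imitate another stationary instance. Many other histories are possible, since a subtree can switch policies repeatedly and its average can lag behind its current behavior. We now show that they do not change the exponent.

**Theorem 2.** For UCT, every $\pi\in\Pi(o)$, $k\ge1$ and $\eta\in(0,1)$ satisfy
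$$\limsup_{n\to\infty}\frac{\log\mathbb P(M_\pi(n)\ge\eta n)}{\log^{(k)}n}\le-c^2I_k(\pi).$$

*Proof.* We alternate between two events, each uniform over the number of visits:
$$\mathcal E_b(y,t)=\{\exists s\ge1:\ \bar X_b(s)+B(t,s)\le y\},$$
$$\mathcal F_\pi(m,A)=\{\exists s\ge1:\ M_\pi(s)\ge\max(m,Ag(s))\}.$$
The first says that the index of $b$ can be suppressed below $y$. The second says that $\pi$ is used more than exploration alone would explain. The argument has four steps. Steps 1 and 2 hold for every bonus (1).

**Step 1: a heavily used policy suppresses all its competitors.**

**Lemma 5.** For every policy $\pi\in\Pi(x)$ and $\delta>0$, there are $A,p>0$ such that, for all large $m$,
$$\mathbb P(\mathcal F_\pi(m,A))\le Ce^{-\lambda m}+\prod_{b\in\mathrm{Off}(\pi)}\mathbb P\big(\mathcal E_b(y_b^\pi+\delta,\,pm)\big).$$

*Proof.* We may assume $\mathrm{Off}(\pi)\neq\emptyset$. Let $4p$ be the smallest probability with which $\pi$ reaches a state of $S(\pi)$. Put $\zeta=\delta/(2D)$, and choose $A$ with $(pA)^{-\beta}\le\zeta$. Let $G$ be the event that, for every $u\in S(\pi)$:

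- (a) for every $i\ge m-1$, if at least $i$ visits to $x$ follow $\pi$, then at least $2pi$ of the first $i$ such visits reach $u$;
- (b) for every $j\ge pm$, the average of $R+V^\pi(W)$ over the first $j$ draws of $\pi(u)$ is at most $V^\pi(u)+\zeta$.

Whether a visit follows $\pi$ is decided before it starts, so successive such visits are fresh runs of $\pi$. Hoeffding's inequality and a union bound give $\mathbb P(G^c)\le Ce^{-\lambda m}$.

On $G\cap\mathcal F_\pi(m,A)$, take a witness $s$. Freeze the statistics just before the last of the first $s$ visits that follows $\pi$. By (a), each action $\pi(u)$ has been played at least
$$2p(M_\pi(s)-1)\ge p\max(m,Ag(s))$$
times. The state $u$ has had at most $s$ visits, so the bonus of $\pi(u)$ is at most $\zeta$.

Let $U(u)$ be the index of $\pi(u)$, with $U=0$ at terminal states. This is the largest index at $u$. It therefore bounds the average return of every action at $u$, and hence the average return of $u$ itself. The total return of $\pi(u)$ is its total reward plus the total returns of its successor states. By (b),
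$$U(u)-V^\pi(u)\le2\zeta+\max_w\big(U(w)-V^\pi(w)\big),$$
where $w$ ranges over those successors. Backward induction gives $U(u)\le V^\pi(u)+\delta$.

Every $b\in\mathrm{Off}(\pi)$ thus has index at most $y_b^\pi+\delta$ at a time when its state has had at least $pm$ visits. Since $g$ is nondecreasing, all the events $\mathcal E_b(y_b^\pi+\delta,pm)$ occur. They concern disjoint subtrees, so they are independent. ∎

**Step 2: a suppressed action heavily uses a poor policy.**

**Lemma 6.** Let $y$ be regular for $b$. There is $q>0$ such that, for every $A>0$ and all large $t$,
$$\mathbb P(\mathcal E_b(y,t))\le Ce^{-\lambda g(t)}+\sum_{\pi\in\Pi(b):\,V^\pi<y}\mathbb P\big(\mathcal F_\pi(qg(t),A)\big).$$

*Proof.* Returns are nonnegative, so a witness $s$ of $\mathcal E_b(y,t)$ satisfies $s\ge s_0:=g(t)y^{-1/\beta}$. It also satisfies $\bar X_b(s)\le y$. Choose $\zeta>0$ such that no policy from $b$ has its value in $[y,y+2\zeta]$.

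The variables $X_b(j)-V^{\pi_b(j)}$ are bounded martingale differences. Apply Azuma's inequality and sum over $s\ge s_0$. Outside an event of probability $Ce^{-\lambda g(t)}$, every witness satisfies
$$\frac1s\sum_{j\le s}V^{\pi_b(j)}\le y+\zeta.$$
At least a fraction $\zeta/(y+2\zeta)$ of these policies must then have value below $y$. Hence one such policy has $M_\pi(s)\ge q's$, where $q'=\zeta/((y+2\zeta)|\Pi(b)|)$.

Put $q=q'y^{-1/\beta}$, so that $q's\ge qg(t)$. Since $g(s)=o(s)$, we also have $q's\ge Ag(s)$ for all $s\ge s_0$ once $t$ is large. ∎

**Step 3: the cost of suppression at the first scale.**

**Lemma 7.** For UCT, if $y$ is regular for $b$, then
$$\limsup_{t\to\infty}\frac{\log\mathbb P(\mathcal E_b(y,t))}{\log t}\le-c^2J_0(b,y).$$

*Proof.* Assume $J_0(b,y)>0$, and use Lemma 1 to choose $y'>y$ with $J:=J_0(b,y')>0$. For each policy from $b$ and each $\theta\ge0$, the definition of $h$ gives $d_\theta\ge J(y'-z_\theta)_+^2$. Therefore
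$$\log\mathbb Ee^{\theta(y'-X)}=\theta(y'-z_\theta)-d_\theta\le\frac{\theta^2}{4J}.$$
This holds conditionally at every visit, whichever policy is followed. Chernoff's bound gives
$$\mathbb P\big(s(y'-\bar X_b(s))\ge r\big)\le e^{-Jr^2/s}\qquad(r\ge0).$$
Take $r=(y'-y)s+c\sqrt{s\log t}$ and sum over $s$:
$$\mathbb P(\mathcal E_b(y,t))\le t^{-c^2J}\sum_{s\ge1}e^{-J(y'-y)^2s}.$$
The series converges. Let $t\to\infty$ and then $y'\downarrow y$, using right-continuity. ∎

**Step 4: induction over the scales.** Consider the following statements.

- $(\mathrm E_k)$: For every action $b$, regular $y$ and real $\gamma<c^2J_k(b,y)$, we have $\mathbb P(\mathcal E_b(y,t))\le\exp(-\gamma\log^{(k+1)}t)$ for large $t$.
- $(\mathrm F_k)$: For every policy $\pi$ from any node and real $\gamma<c^2I_k(\pi)$, there is $A$ with $\mathbb P(\mathcal F_\pi(m,A))\le\exp(-\gamma\log^{(k)}m)$ for large $m$.

Lemma 7 is $(\mathrm E_0)$. Let $k\ge1$ and assume $(\mathrm E_{k-1})$. Given $\gamma<c^2I_k(\pi)$, Lemma 1 provides $\delta>0$ such that each $y_b^\pi+\delta$ is regular for $b$ and
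$$c^2\sum_{b\in\mathrm{Off}(\pi)}J_{k-1}(b,y_b^\pi+\delta)>\gamma.$$
Apply $(\mathrm E_{k-1})$ to each factor in Lemma 5. Since $\log^{(k)}(pm)\sim\log^{(k)}m=o(m)$, we obtain $(\mathrm F_k)$.

Next apply $(\mathrm F_k)$ to each term in Lemma 6, taking the largest of the finitely many constants $A$. Since $\log^{(k)}(qc^2\log t)\sim\log^{(k+1)}t=o(\log t)$, we obtain $(\mathrm E_k)$. This completes the induction.

Finally, $\{M_\pi(n)\ge\eta n\}\subseteq\mathcal F_\pi(\eta n,A)$ for large $n$, so $(\mathrm F_k)$ proves Theorem 2. ∎

We can now state the exact rates. Let $\mathcal W$ be the set of policies in $\Pi(o)$ that begin with a wrong root action, and define
$$\kappa=\max_{\pi\in\mathcal W}\kappa(\pi),\quad\Gamma=\min_{\pi\in\mathcal W}I_\kappa(\pi),\qquad\kappa'=\max_{\pi\ne\pi^*}\kappa(\pi),\quad\Gamma'=\min_{\pi\ne\pi^*}I_{\kappa'}(\pi).$$
By Lemma 1, $\Gamma$ and $\Gamma'$ are positive and finite. None of the four quantities depends on $c$.

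**Theorem 3 (Exact rates of UCT).** For every $c>0$,
$$\mathrm{Err}_n=(\log^{(\kappa-1)}n)^{-c^2\Gamma+o(1)}.$$
If $\kappa'=1$ and $c^2\Gamma'>1$, then $\mathrm{Bias}_n=O(\log n/n)$. In every other case,
$$\mathrm{Bias}_n=(\log^{(\kappa'-1)}n)^{-c^2\Gamma'+o(1)}.$$

*Proof.* An error occurs if $M_\pi(n)\ge2n/3$ for some $\pi\in\mathcal W$. Conversely, an error implies $M_\pi(n)\ge n/(|\mathcal A(o)||\Pi(o)|)$ for some $\pi\in\mathcal W$. Theorems 1 and 2 with $k=\kappa$ give the first claim.

The lower bound on the bias follows from (2) and Theorem 1. For the upper bound, fix $0<\gamma<c^2\Gamma'$ and $\pi\ne\pi^*$, and take $A$ from $(\mathrm F_{\kappa'})$. If $m\ge Ac^2\log n$, then $\{M_\pi(n)\ge m\}\subseteq\mathcal F_\pi(m,A)$. Thus, for a large constant $m_0$,
$$\mathbb EM_\pi(n)\le O(\log n)+\sum_{m=m_0}^n(\log^{(\kappa'-1)}m)^{-\gamma}.$$
For $\kappa'\ge2$, splitting at $m=\sqrt n$ bounds the sum by $O(n(\log^{(\kappa'-1)}n)^{-\gamma})$. For $\kappa'=1$, the sum is $O(n^{1-\gamma})$ if $\gamma<1$ and $O(1)$ if $\gamma>1$. Taking $\gamma$ arbitrarily close to $c^2\Gamma'$ proves the claims. ∎

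**Example.** Let the root choose between a Bernoulli leaf of mean $y$ and a state with two Bernoulli leaves of means $\mu$ and $x$, where $\mu>\max(x,y)$. Then
$$\mathrm{Err}_n=\begin{cases}n^{-c^2h(x,y)+o(1)}&\text{if }x>y,\\(\log n)^{-c^2h(\mu,x)+o(1)}&\text{if }x<y.\end{cases}$$
The scale is decided by a leaf that affects neither the optimal policy nor the value of either root action.

### 4.1 Further Applications of the Analysis

We first characterize when the classical guarantee holds. Call a state $u$ *separated* if every policy from $u$ that begins with the optimal action beats every policy from $u$ that begins with another action. The proofs for this subsection are in Appendix C.

**Proposition 1 (When UCT converges polynomially).** For every $c>0$:

1. $\mathrm{Err}_n=n^{-\Omega(1)}$ if and only if the root is separated. Otherwise $\mathrm{Err}_n\ge(\log n)^{-O(1)}$.
2. $\mathrm{Bias}_n=n^{-\Omega(1)}$ if and only if every state of $S(\pi^*)$ is separated. Otherwise the expected regret is at least $n/(\log n)^{O(1)}$.

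At a separated root, averaging rollouts of any fixed continuation policy already identifies the best action. So UCT has a polynomial error rate only on instances where no search below the root is needed.

The integer $\kappa$ also governs polynomial bonuses.

**Proposition 2 (Polynomial bonuses).** Use the bonus (1) with any $\beta>0$ and $g(t)=ct^\rho$, where $0<\rho<1$. Then
$$\mathrm{Err}_n=\exp\big(-\Theta(n^{\rho^\kappa})\big).$$

The form $t^{1/4}/s^{1/2}$ of Shah, Xie and Xu (2020) has $\rho=1/2$. So does the form $\sqrt t/s$ underlying the selection rule of Silver et al. (2017).

Finally, large values of $\kappa$ require no special construction.

**Proposition 3 (Random trees).** Fix $K\ge2$ and $\varepsilon>0$. Take the complete $K$-ary tree of depth $D$ with deterministic transitions and Bernoulli rewards at the leaves only. Draw the leaf means independently from a continuous distribution on $(0,1)$. With probability tending to one as $D\to\infty$,
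$$(1-1/K-\varepsilon)D\le\kappa\le D.$$

## 5 Conclusion

We determined the convergence rate of UCT, with its exact exponent, on each finite MDP tree satisfying the assumptions of Section 2. One recursion gives the rate at every iterated-logarithmic scale. It also identifies the instances on which the classical guarantee holds and gives the order of the log-error for polynomial bonuses.

The results are asymptotic on a fixed instance, and we do not bound how soon the $o(1)$ terms become small. Exact ties and rewards bounded away from zero are not covered. Two-player games also remain open, because Lemma 5 uses the fact that every state maximizes.

## A Proof for Lemma 1

**Part 1.** By the first assumption, zero lies in the support of every policy's return. Hence $z_\theta\to0$ as $\theta\to\infty$, and $h(\pi,y)$ is finite. It is nonincreasing in $y$. If $V^\pi<y$, taking $\theta=0$ gives $h(\pi,y)=0$.

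Suppose $V^\pi>y$. Returns lie in $[0,D]$, so Pinsker's inequality gives $d_\theta\ge2(V^\pi-z_\theta)^2/D^2$. In particular $h(\pi,y)\ge2/D^2$. Fix $y''\in(y,V^\pi)$ and put $d=2(V^\pi-y'')^2/D^2$. For $y'\in(y,y'')$, every $\theta$ with $z_\theta<y'$ has $d_\theta\ge d$. Therefore
$$h(\pi,y')^{-1/2}=\sup_{\theta:\,z_\theta<y'}\frac{y'-z_\theta}{\sqrt{d_\theta}}\le h(\pi,y)^{-1/2}+\frac{y'-y}{\sqrt d}.$$
This proves right-continuity of $h(\pi,\cdot)$, and the claims about $J_0$ follow. For $k\ge1$, the function $J_k(e,\cdot)$ is constant near each regular point.

**Part 2.** Every $I_1(\pi)$ is finite. So for regular $y$, Part 1 shows that $J_1(e,y)<\infty$ if and only if $J_0(e,y)=0$. Passing this equivalence through the sums and minima of Definition 1 gives, by induction,
$$I_{k+1}(\pi)<\infty\iff I_k(\pi)=0\qquad(k\ge1).$$
It remains to show that $I_D(\pi)>0$ for every suboptimal $\pi\in\Pi(o)$.

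Define the height of a state as the largest number of actions on a path from it. We claim that if the successors of $e$ have height at most $k$, and $J_k(e,y)=0$ for a regular $y$, then $V^*(e)<y$. For $k=0$ there is only one policy from $e$, and Part 1 applies.

Assume the claim for $k-1$. Let $\pi$ be a policy whose states have height at most $k$, with $I_k(\pi)=0$. Then $V^*(b)<y_b^\pi$ for all $b\in\mathrm{Off}(\pi)$, so $\pi$ is optimal by backward induction. Applied to a minimizer in $J_k(e,y)$, this proves the claim for $k$. Applied at the root with $k=D$, it shows that $I_D(\pi)=0$ forces $\pi=\pi^*$. ∎

## B Proofs for Section 3

### B.1 Proof for Lemma 2

We prove Parts 1 and 2 from the terminal states upward. At an action, Part 1 follows from the strong law for its draws and from Part 1 at its successors.

Consider a state $u$. Take the action played most often in its first $t$ visits. Just before its last play, this action had at least $t/|\mathcal A(u)|-1$ plays, so its index was at most $D+1$ for large $t$. All other indices were then at most $D+1$ as well. Each action therefore had at least $g(t/|\mathcal A(u)|-1)(D+1)^{-1/\beta}$ plays. Thus every action is played infinitely often.

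Fix $\delta\in(0,\Delta/2)$. Eventually an optimal action has index at least $V^*(u)-\delta$, and $b$ has average at most $V^*(b)+\delta$. From then on, $b$ can be played after $t$ visits only if its count is at most $g(t)(\Delta-2\delta)^{-1/\beta}$. Letting $\delta\to0$ gives Part 2. Since $g(t)=o(t)$, Part 1 follows at $u$.

For Part 3, the strong law for bounded martingale differences gives
$$\bar X_x(s)-\frac1s\sum_{j\le s}V^{\pi_x(j)}\to0.$$
By Part 1, the fraction of suboptimal policies tends to zero. The same strong law, applied to the indicator that a visit plays $e$, gives the limit of $N_e^x(s)/s$. ∎

### B.2 Proof for Lemma 3

The log-likelihood ratio $\Lambda_n$ of the first $n$ simulations is the sum of $\log(dQ_e/dP_e)$ over all observed draws. Actions with zero relative entropy contribute nothing. Apply the strong law to the draws of each remaining action. For every $\varepsilon>0$, this gives $\Lambda_n\le(1+\varepsilon)L_o(n)+O(1)$ almost surely under $\mathbb Q$.

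Hence $\limsup_n\Lambda_n/\varphi(n)\le\gamma$ almost surely. For every $\gamma'>\gamma$,
$$\mathbb P(G_n)\ge e^{-\gamma'\varphi(n)}\,\mathbb Q\big(G_n\cap\{\Lambda_n\le\gamma'\varphi(n)\}\big)=(1-o(1))e^{-\gamma'\varphi(n)}.\qquad∎$$

### B.3 Proof for Lemma 4

We induct on $k$. For each $b\in\mathrm{Off}(\pi)$, we modify its subtree so that its optimal value becomes smaller than $y=y_b^\pi$. Part 1 then follows by backward induction. Moreover,
$$L_x(s)=\sum_{b\in\mathrm{Off}(\pi)}L_b(N_b^x(s)),$$
so we can bound the contribution of each $b$ separately. Fix a small $\varepsilon'>0$.

**The case $k=1$.** Choose $\sigma\in\Pi(b)$ and $\theta\ge0$ with
$$z_\theta<y,\qquad\frac{d_\theta}{(y-z_\theta)^2}\le J_0(b,y)+\varepsilon'.$$
For a node $w$ reached by $\sigma$, let $Z(w)=\mathbb Ee^{-\theta X}$, where $X$ is the return of $\sigma$ from $w$. For each action $e$ used by $\sigma$, including $b$, set
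$$\frac{dQ_e}{dP_e}(r,w)=\frac{e^{-\theta r}Z(w)}{Z(e)}.$$
These densities multiply to $e^{-\theta X}/Z(b)$ along a run of $\sigma$. Thus $\sigma$ has value $z_\theta$ under $Q$. If $q_e$ is the probability that $\sigma$ plays $e$ under $Q$, the chain rule gives
$$\sum_eq_e\,\mathrm{KL}(Q_e\|P_e)=d_\theta.$$

The densities are positive, so $\sigma$ still has positive value from each state of $S(\sigma)$. Choose $\xi>0$ such that $D\xi$ is smaller than all these values. For every other action below $b$, set $Q_e=P_e(\cdot\mid R\le\xi)$. This has finite relative entropy by the first assumption, and $q_e=0$ for these actions.

Now $\sigma$ is the unique optimal policy from $b$, and $b$ has gap $y-z_\theta>0$. This proves Part 2. Lemma 2 gives, $\mathbb Q$-almost surely,
$$\frac{L_b(j)}j\to d_\theta,\qquad\limsup_s\frac{N_b^x(s)}{\log s}\le\frac{c^2}{(y-z_\theta)^2}.$$
So $b$ contributes at most $c^2(J_0(b,y)+\varepsilon')$ to the limit superior in Part 3.

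**The case $k\ge2$.** Choose $\sigma\in\Pi(b)$ with $V^\sigma<y$ and $I_{k-1}(\sigma)=J_{k-1}(b,y)<\infty$. Apply the induction hypothesis to $\sigma$ with tolerance $\varepsilon'$. The optimal value of $b$ becomes $V^\sigma<y$. Thus $b$ adds one suboptimal action to the path of every modified action, which proves Part 2.

By Lemma 2, $N_b^x(s)\le C\log s$ for large $s$, almost surely under $\mathbb Q$. The function $L_b$ is nondecreasing, and $\log^{(k-1)}(C\log s)\sim\log^{(k)}s$. So $b$ contributes at most $c^2J_{k-1}(b,y)+\varepsilon'$.

In both cases, summing over $b$ with $\varepsilon'$ small enough proves Part 3. ∎

## C Proofs for Section 4.1

### C.1 Proof for Proposition 1

By Theorem 3, it suffices to decide when $\kappa=1$ and when $\kappa'=1$. By Lemma 1, these mean that $I_1(\pi)>0$ for all $\pi\in\mathcal W$ and for all $\pi\neq\pi^*$, respectively.

Suppose $\pi$ passes over the optimal action $a$ at a separated state. Then $J_0(a,y_a^\pi)>0$ by Lemma 1, so $I_1(\pi)>0$. Every policy in $\mathcal W$ passes over the optimal action at the root. Every suboptimal policy does so at some state of $S(\pi^*)$. This proves sufficiency in both parts.

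Conversely, suppose $u\in S(\pi^*)$ is not separated. Delete the action $\pi^*(u)$, and let $\pi$ be optimal in the remaining tree. Then $\pi\ne\pi^*$, and $\pi\in\mathcal W$ if $u=o$. In the original tree, every $b\in\mathrm{Off}(\pi)$ has a policy of value below $y_b^\pi$. For $b=\pi^*(u)$, this holds because $u$ is not separated. For any other $b$, take its best policy in the remaining tree. Hence $I_1(\pi)=0$. ∎

### C.2 Proof for Proposition 2

**Upper bound.** We prove two statements by induction, for all large $t$ and $m$.

- If $y$ is regular and $J_k(b,y)>0$, then $\mathbb P(\mathcal E_b(y,t))\le\exp(-\lambda t^{\rho^{k+1}})$.
- If $k\ge1$ and $I_k(\pi)>0$, then $\mathbb P(\mathcal F_\pi(m,A))\le\exp(-\lambda m^{\rho^k})$ for some $A$.

If $J_0(b,y)>0$, the sum in Lemma 6 is empty. This proves the first statement for $k=0$.

If $I_k(\pi)>0$, Lemma 1 gives some $b\in\mathrm{Off}(\pi)$ and a small $\delta>0$ such that $y_b^\pi+\delta$ is regular and $J_{k-1}(b,y_b^\pi+\delta)>0$. Keeping only this factor in Lemma 5 proves the second statement for $k$.

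If $J_k(b,y)>0$, every policy in the sum of Lemma 6 has $I_k>0$. Substituting $m=qct^\rho$ proves the first statement for $k$.

Every $\pi\in\mathcal W$ has $I_\kappa(\pi)>0$. An error requires one of these policies to be used a constant fraction of the time, so $\mathrm{Err}_n\le\exp(-\lambda n^{\rho^\kappa})$ for large $n$.

**Lower bound.** Choose $\pi\in\mathcal W$ with $I_\kappa(\pi)<\infty$, and take $Q$ from Lemma 4. Each modified action has at least $\kappa$ suboptimal actions on its path. Applying Part 2 of Lemma 2 at each of them gives
$$\limsup_n\frac{L_o(n)}{n^{\rho^\kappa}}\le C$$
almost surely under $\mathbb Q$, with a deterministic $C$. Under $\mathbb Q$, the action $\pi(o)$ is eventually the most played. Lemma 3 completes the proof. ∎

### C.3 Proof for Proposition 3

Both assumptions hold almost surely, and Lemma 1 gives $\kappa\le D$.

Let $\mathcal H$ be the set of leaves below the optimal root action whose means exceed every mean outside that subtree. Let $Q$ make these leaves return zero. Under $Q$, the second-best root action is the unique optimal one.

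Suppose every leaf in $\mathcal H$ has at least $j\ge1$ actions on its path that are suboptimal under $Q$. Lemmas 2 and 3 then give $\mathrm{Err}_n\ge\exp(-C\log^{(j)}n)$ for UCT and large $n$. By Theorem 3, $\kappa\ge j$. It remains to count these actions.

Fix an integer $r$, and put $H=D-\lceil\sqrt D\rceil$. If $|\mathcal H|>r$, the best $r+1$ leaves lie below one root action, which has probability at most $K^{-r}$. The best $r$ leaves lie in distinct subtrees of height $H$, except with probability at most $r^2K^{H-D}$. Condition on their positions and assume that they do. The remaining leaves are in uniformly random order.

Let $\ell$ be one of the best $r$ leaves. For $0\le i\le H$, let $T_i$ be the set of the other $K^i-1$ leaves in the height-$i$ subtree containing $\ell$. For $i\ge1$, let $Y_i$ indicate that the best leaf of $T_i$ lies outside $T_{i-1}$. Then
$$\mathbb P(Y_i=1)=1-\frac{K^{i-1}-1}{K^i-1}\ge1-\frac1K.$$
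The variable $Y_i$ is independent of the relative order within $T_{i-1}$, which determines $Y_1,\dots,Y_{i-1}$. So the $Y_i$ are independent. By Hoeffding's inequality, $\sum_{i\le H}Y_i\ge(1-1/K-\varepsilon)D$ with probability $1-o(1)$.

If $|\mathcal H|\le r$ and $\ell\in\mathcal H$, then $\ell$ is the only modified leaf in its height-$H$ subtree. Each $i$ with $Y_i=1$ then marks an action on the path to $\ell$ that is suboptimal under $Q$. A union bound over the best $r$ leaves gives
$$\mathbb P\big(\kappa<(1-1/K-\varepsilon)D\big)\le K^{-r}+o(1).$$
Let $D\to\infty$ and then $r\to\infty$. ∎
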